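# A Short Proof for Scalable Approximate Optimal Diagonal Preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Qu, Udell and Ye showed that the best diagonal preconditioner for a positive definite matrix $M$, within a subspace of fixed dimension, can be approximated to a factor $1+\delta$ at the cost of $O(\log(\kappa(M)/\delta))$ calls to an eigenvalue oracle. Their proof imports the analysis of an interior point cutting plane method and then repairs its infeasible output. We give a short proof that imports no convergence theorem. It uses Gaussian elimination, a rescaling of the optimal solution, and a relaxed ellipsoid step that is verified in a single coordinate. We also give a short proof of their bound for randomized subspaces, with corrected and sharper constants.

## 1 Introduction

A positive diagonal matrix $D$ preconditions a positive definite matrix $M\in\mathbb S^n_{++}$ by replacing it with $D^{-1/2}MD^{-1/2}$. Given a $k$-dimensional subspace $\mathcal S_k\subseteq\mathbb R^n$ containing the all-ones vector, we study the problem

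$$\kappa_k^\star=\min\big\{\kappa(D^{-1/2}MD^{-1/2}) : D=\operatorname{diagm}(d),\ d\in\mathcal S_k,\ d>0\big\},$$

where $\kappa=\lambda_{\max}/\lambda_{\min}$.

The unrestricted problem is classical [13]. Recent algorithms use semi-definite programming (SDP) [10], packing and covering methods [6], cutting planes in the space of preconditioners [8], and subgradients [4]. Gao, Qu, Udell and Ye [3] proposed the subspace restriction to reach very large matrices. Their main guarantee [3, Theorem 4.1] is that, for $k=O(1)$ and $\delta\in(0,1)$, condition number at most $(1+\delta)\kappa_k^\star$ can be reached in

$$O\big(\mathcal T_S\log(\kappa(M)/\delta)\big)\tag{1}$$

operations, where $\mathcal T_S$ is the cost of one separation step.

The convergence analysis behind (1) is quoted from Krishnan and Mitchell [7] and concerns an interior point method applied to a sequence of linear programs. A more elementary tool is the ellipsoid method of Yudin and Nemirovski [15] and Shor [12], of which [1, §2.2] and [11] give short accounts. Those accounts work out the smallest ellipsoid around a half-ball. The resulting bound involves the ratio of an outer radius to an inner radius. Here that ratio can have order $\sqrt n$ even in an orthonormal basis, which would add a $\log n$ term to (1). We therefore ask:

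> *Can (1) be proved **from first principles**, with nothing lost?*

### 1.1 Contributions

We give such a proof. Its mechanism is the classical ellipsoid method, and the contribution is the economy of the argument.

1. *A one-coordinate volume estimate.* A slightly larger ellipsoid than the optimal one reduces the covering property to the fact that $s-(1-s)/m\in[-1/m,s]$ for $s\in[0,1]$. No barrier function, linear program or optimization over ellipsoids is needed.

2. *Rescaling and pivoting.* Scaling the optimal solution down gives a ball of exactly feasible, nearly optimal points, so the repair step of [3] disappears. Pivoting gives a starting ellipsoid whose volume depends only on $k$.

3. *Symmetry for randomized subspaces.* The other approximation theorem of [3], Theorem 3.2, relies on a random matrix theorem from [2]. We replace that theorem by a trace computation. We also show that the constants called universal in [3, Theorem 3.2] must depend on $M$.

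**Structure of the paper.** Section 2 recalls the SDP formulation. Section 3 proves (1). Section 4, which is independent of Section 3, treats randomized subspaces. Its two lemmas and its counterexample are proved in the appendix.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $e_i$ for the standard basis vectors and $\preceq$ for the semi-definite order. Vector inequalities are entrywise. The $j$-th entry of $d$ is $d(j)$, and $D=\operatorname{diagm}(d)$ is the corresponding diagonal matrix. We count real arithmetic operations, including square roots. As in [3, Lemmas 4.1 and 4.2], we assume $\mathbf 1\in\mathcal S_k$.

The SDP formulation of [10, 3] is

$$\tau_k^\star=\max_{d\in\mathcal S_k,\ \tau}\ \tau\quad\text{subject to}\quad \tau M\preceq D\preceq M.\tag{S}$$

Its feasible points with $\tau\ge0$ form a compact set, so the maximum is attained. For $\tau>0$, the constraints say that $d>0$ and that the spectrum of $D^{-1/2}MD^{-1/2}$ lies in $[1,1/\tau]$. Such a point therefore gives condition number at most $1/\tau$. Any $d>0$ can be scaled so that this spectrum starts at $1$, and hence $\tau_k^\star=1/\kappa_k^\star$.

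Since $\mathbf 1\in\mathcal S_k$, every optimal solution $(\bar d,\tau_k^\star)$ satisfies

$$\tau_k^\star\ge 1/\kappa(M),\qquad \bar d\ge\tau_k^\star\lambda_{\min}(M)\,\mathbf 1.\tag{2}$$

**Lemma 2.1 (Rescaling).** *Suppose $\bar\tau M\preceq\bar D\preceq M$ and $0\le\eta\le1$. If $(1-\eta)\bar d\le d\le\bar d$ and $\tau\le(1-\eta)\bar\tau$, then $\tau M\preceq D\preceq M$.*

*Proof.* We have $\tau M\preceq(1-\eta)\bar\tau M\preceq(1-\eta)\bar D\preceq D\preceq\bar D\preceq M$. ∎

## 3 A cutting plane analysis from first principles

Given a basis $d_1,\dots,d_k$ of $\mathcal S_k$, write $d=\sum_i z_id_i$. The variable of (S) becomes $x=(z,\tau)\in\mathbb R^m$, where $m=k+1$.

We use the oracle of [3, Algorithm 1], which computes the smallest eigenvalue, with an eigenvector, of each of $D-\tau M$ and $M-D$. If one of these eigenvalues is negative, its eigenvector $v$ gives a linear inequality, $v^\top(D-\tau M)v\ge0$ or $v^\top(M-D)v\ge0$, that fails at $x$ and holds at every feasible point. Its normal $g\ne0$ satisfies

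$$\langle g,y-x\rangle\ge0\quad\text{for all feasible }y.\tag{3}$$

The cost $\mathcal T_S$ includes forming $D$ and $g$, so $\mathcal T_S\ge n$.

One call at $(z,\tau)=(0,1)$ reveals $\lambda_{\max}(M)$ and $\lambda_{\min}(M)$. After scaling $M$, we may therefore assume

$$\gamma^{-1}I\preceq M\preceq I,\tag{4}$$

with $\gamma=\kappa(M)$ known.

We first choose the basis by Gaussian elimination with partial pivoting.

**Lemma 3.1 (Pivoting).** *In $O(nk^2)$ operations, any basis of $\mathcal S_k$ can be turned into one such that $\|d_i\|_\infty=1$ for all $i$, and $k$ of the rows of $[d_1\cdots d_k]$ form a matrix $L$ with $\det L=1$.*

*Proof.* For $i=1,\dots,k$, let $j_i$ index an entry of $d_i$ of largest absolute value. Divide $d_i$ by that entry, and subtract multiples of $d_i$ from the later vectors so that they vanish at $j_i$. Zeros created earlier are preserved, so rows $j_1,\dots,j_k$ form a unit lower triangular matrix. ∎

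Next we cover half of an ellipsoid $E(x,B)=\{x+Bp:\|p\|\le1\}$, using an update in Shor's space dilation form. The idea is to stretch the half-ball by the factor $1+1/m$, away from the tangent plane at its pole. This gains volume at order $1/m$, while the radius grows only at order $1/m^2$.

**Lemma 3.2 (One step).** *Let $B\in\mathbb R^{m\times m}$ be invertible, let $g\ne0$, and set*

$$w=\frac{B^\top g}{\|B^\top g\|},\qquad x^+=x+\frac{Bw}{m+1},\qquad B^+=\sqrt{1+m^{-2}}\;B\Big(I-\frac{ww^\top}{m+1}\Big).\tag{5}$$

*Then every $y\in E(x,B)$ with $\langle g,y-x\rangle\ge0$ lies in $E(x^+,B^+)$, and $0<\det B^+/\det B\le e^{-1/(6m)}$.*

*Proof.* Write $y=x+Bp$ with $\|p\|\le1$, so that $s=\langle w,p\rangle\in[0,1]$. Put $q=p-\frac{1-s}{m}w$. Only the coordinate along $w$ changes, and its new value lies in $[-1/m,s]$. Hence $\|q\|^2\le1+m^{-2}$. Since

$$\Big(I-\frac{ww^\top}{m+1}\Big)q=p-\frac{w}{m+1},$$

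we get $y=x^++B^+q/\sqrt{1+m^{-2}}\in E(x^+,B^+)$. Finally,

$$\frac{\det B^+}{\det B}=\frac{(1+m^{-2})^{m/2}}{1+1/m}\le\frac{e^{1/(2m)}}{2^{1/m}}\le e^{-1/(6m)}.\qquad∎$$

The algorithm combines this step with the usual feasibility and objective cuts [5].

> **Algorithm 1** (Cutting planes for (S)).
>
> 1. Arrange (4) and choose the basis by Lemma 3.1.
> 2. Set $\theta=\delta/8$, $\ \varepsilon=\theta/(k\gamma^2)$, $\ x=0$ and $B=\sqrt m\begin{pmatrix}L^{-1}&0\\0&1\end{pmatrix}$.
> 3. Repeat $T=1+\lfloor6m^2\log(\sqrt m/\varepsilon)\rfloor$ times:
>    - Call the oracle at $x$. If $x$ is feasible, record it and take $g=e_m$. Otherwise take $g$ from (3).
>    - Update $(x,B)$ by (5).
> 4. Return the recorded point with the largest $\tau$.

The first point $x=0$ is feasible, so the output is defined. We can now prove the main theorem.

**Theorem 3.1.** *For every $k$ and $\delta\in(0,1)$, Algorithm 1 returns a positive $d\in\mathcal S_k$ with*

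$$\kappa(D^{-1/2}MD^{-1/2})\le(1+\delta)\kappa_k^\star$$

*in $O\big((k^2\mathcal T_S+k^4)\log(2k\kappa(M)/\delta)\big)$ operations. For $k=O(1)$, this is the bound (1).*

*Proof.* Let $(\bar z,\tau_k^\star)$ solve (S), and put $\bar d=\sum_i\bar z_id_i$. By (2) and (4), $\tau_k^\star\ge\gamma^{-1}$ and $\bar d\ge\gamma^{-2}\mathbf 1$. Let $Q$ be the ball of radius $\varepsilon$ centered at $\big((1-\theta)\bar z,\,(1-3\theta)\tau_k^\star\big)$.

Every $(z,\tau)\in Q$ has $\|d-(1-\theta)\bar d\|_\infty\le k\varepsilon=\theta\gamma^{-2}$. Since also $\varepsilon\le\theta\tau_k^\star$, it satisfies

$$(1-2\theta)\bar d\le d\le\bar d,\qquad(1-4\theta)\tau_k^\star\le\tau\le(1-2\theta)\tau_k^\star.$$

By Lemma 2.1, the point is feasible. In particular, $\tau$ and all entries of $d$ lie in $[0,1]$. The vector $Lz$ consists of $k$ of those entries, so $\|(Lz,\tau)\|\le\sqrt m$. Thus $Q$ lies in the initial ellipsoid, for which $\det B=m^{m/2}$.

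Suppose that every recorded point has $\tau<(1-4\theta)\tau_k^\star$. Then both kinds of cut satisfy $\langle g,y-x\rangle\ge0$ for all $y\in Q$. By Lemma 3.2, $Q$ lies in the final ellipsoid. Comparing volumes gives

$$\varepsilon^m\le m^{m/2}e^{-T/(6m)},$$

which contradicts the choice of $T$. The output is therefore feasible with

$$\tau\ge(1-\delta/2)\tau_k^\star\ge\tau_k^\star/(1+\delta),$$

and its condition number is at most $(1+\delta)\kappa_k^\star$.

There are $T=O(k^2\log(2k\gamma/\delta))$ iterations, each costing $\mathcal T_S+O(k^2)$. The setup costs $O(\mathcal T_S+nk^2)=O(k^2\mathcal T_S)$. ∎

**Remark 1 (Scope).** Algorithm 1 uses the oracle and the eigenvector cuts of [3], but chooses its query points differently. We prove the stated complexity bound and make no claim about the linear programming implementation tested there. In [3], the case of constant $\delta$ is abbreviated as $O(\mathcal T_S)$. That abbreviation suppresses the factor $\log\kappa(M)$, which is present in both proofs.

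**Remark 2 (Weaker oracles).** Exact eigenpairs are unnecessary. It suffices to test each block for semi-definiteness and to return a direction of negative curvature when the test fails. To arrange (4), start from $s=M_{11}$, double $s$ until $M\preceq sI$, and separately halve it until $sI\preceq M$. This takes $O(\log(2\kappa(M)))$ tests and gives $\gamma\le4\kappa(M)$, which serves equally well.

The oracle may also accept blocks that are only $\succeq-\xi I$, where $\xi=\delta/(4\gamma^2)$. The same proof gives $\tau\ge(1-\delta/2)\tau_k^\star$, now with $(\tau-\xi\gamma)M\preceq D\preceq(1+\xi\gamma)M$. Since $\xi\gamma\le\delta\tau_k^\star/4$, the unmodified output has condition number at most $(1+4\delta)\kappa_k^\star$.

## 4 Randomized subspaces via symmetry

In this section $n\ge2$, $1\le k\le n$, and $\mathcal S_k=\operatorname{span}\{\mathbf 1,d_1,\dots,d_k\}$. The entries of the $d_i$ are i.i.d. from an atomless subgaussian law, such as a Gaussian or the uniform law used in [3].

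Let $(d^\star,\tau^\star)$ solve (S) over all of $\mathbb R^n$, and put $\kappa^\star=1/\tau^\star$. Write $d^\star=a\mathbf 1+u$ with $u\perp\mathbf 1$, and define

$$\sigma=\frac{\tau^\star\|u\|}{\min_jd^\star(j)}\le\frac{\|d^\star\|}{\lambda_{\min}(M)}.\tag{6}$$

The inequality follows from (2). Its right side is the factor that appears in [3, Lemmas 3.1 and 3.2]. We prove both estimates with $\sigma$ in its place.

**Lemma 4.1.** *With probability at least $0.9$, $\ \tau_k^\star\ge\tau^\star-7\sigma\sqrt{1-k/n}$.*

**Lemma 4.2.** *With probability at least $0.9$, $\ \tau_k^\star\ge\tau^\star-C\sigma\sqrt{(\log n)/k}$, where $C$ depends only on the subgaussian norm of the standardized entries.*

**Theorem 4.1.** *Let $G_1=C\sigma$ and $G_2=7\sigma$. With probability at least $0.8$,*

$$\kappa_k^\star\le\min\left\{\frac{\kappa^\star}{1-G_1\kappa^\star\sqrt{(\log n)/k}},\ \frac{\kappa^\star}{1-G_2\kappa^\star\sqrt{1-k/n}},\ \kappa(M)\right\},$$

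*where a fraction with nonpositive denominator is read as $+\infty$.*

*Proof.* Take a union bound in Lemmas 4.1 and 4.2, and invert. The third term follows from $\mathbf 1\in\mathcal S_k$. ∎

In [3, Theorem 3.2], $G_1$ and $G_2$ are called universal, although the proof absorbs the right side of (6) into them. Some dependence on $M$ is necessary.

**Proposition 4.1.** *For Gaussian entries, Theorem 4.1 is false for every choice of absolute constants $G_1,G_2$.*

**Remark 3.** By (2), the right side of (6) is at least $\tau^\star\sqrt n$. The lower bound in [3, Lemma 3.1] is consequently negative for every $k<n$. With $\sigma$, the estimates can be informative. For $M=\operatorname{diagm}(1+b,1,\dots,1)$ with $b\ge1$, we have $\kappa^\star=1$ and $\sigma\le b$. Theorem 4.1 then gives $\kappa_k^\star\le2$ whenever $n\ge k\ge4C^2b^2\log n$, while $\kappa(M)=1+b$.

## 5 Conclusion

The complexity theorem of [3] follows from a single volume comparison. Rescaling supplies the inner ball, pivoting supplies the outer ellipsoid, and a one-coordinate inequality shrinks the ellipsoid at each step. The randomized guarantee, with its constants corrected, needs only symmetry and the inequalities of Markov and Bernstein.

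## References

1. S. Bubeck. Convex optimization: algorithms and complexity. arXiv:1405.4980.
2. M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney. Precise expressions for random projections: low-rank approximation and randomized Newton. *NeurIPS*, 2020. arXiv:2006.10653.
3. W. Gao, Z. Qu, M. Udell and Y. Ye. Scalable approximate optimal diagonal preconditioning. arXiv:2312.15594.
4. S. Ghadimi, W. L. Jung, A. Sujanani, D. Torregrosa-Belén and H. Wolkowicz. Optimal diagonal preconditioning beyond worst-case conditioning: theory and practice of omega scaling. arXiv:2509.23439.
5. M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
6. A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.
7. K. Krishnan Sivaramakrishnan and J. E. Mitchell. Properties of a cutting plane method for semidefinite programming. Optimization Online, revised 2012.
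8. F. Kunstner, V. S. Portella, M. Schmidt and N. Harvey. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*, 2023.
9. L. Liberti, P.-L. Poirion and K. Vu. Random projections for conic programs. *Linear Algebra Appl.* 626:204–220, 2021.
10. Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.
11. S. Saxena. Ellipsoid method for linear programming made simple. arXiv:1712.04637.
12. N. Z. Shor. Cut-off method with space extension in convex programming problems. *Cybernetics* 13:94–96, 1977.
13. A. van der Sluis. Condition numbers and equilibration of matrices. *Numer. Math.* 14:14–23, 1969.
14. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
15. D. B. Yudin and A. S. Nemirovski. Informational complexity and efficient methods for the solution of convex extremal problems. *Ekonomika i Matematicheskie Metody* 12:357–369, 1976.

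## Appendix A: Proof of results in Section 4

Both lemmas use the following implication:

$$d\in\mathcal S_k,\quad\|d-d^\star\|_\infty\le r\|u\|\quad\Longrightarrow\quad\tau_k^\star\ge\tau^\star-2r\sigma.\tag{7}$$

To prove it, set $\eta=r\sigma/\tau^\star$, so that $(1-\eta)d^\star\le d\le(1+\eta)d^\star$. If $\eta>1/2$, the conclusion is trivial. Otherwise $(1-2\eta)d^\star\le d/(1+\eta)\le d^\star$, and Lemma 2.1 applies.

### A.1 Proof of Lemma 4.1

Let $P$ be the orthogonal projection onto $\mathcal S_k^\perp$. The law of $\mathcal S_k$ is invariant under permutations of coordinates, and $P\mathbf 1=0$. Hence, for some $\alpha$,

$$\mathbb EP=\alpha\,(I-\mathbf 1\mathbf 1^\top/n).$$

A vector with independent atomless entries almost surely avoids any fixed proper subspace, so $\operatorname{tr}P=\max\{n-1-k,0\}$ almost surely. Taking traces gives $\alpha\le1-k/n$, and thus

$$\mathbb E\|Pd^\star\|^2=\alpha\|u\|^2\le(1-k/n)\|u\|^2.$$

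By Markov's inequality, with probability at least $0.9$, the vector $d=d^\star-Pd^\star$ satisfies the hypothesis of (7) with $r=\sqrt{10(1-k/n)}$. Finally, $2\sqrt{10}<7$. ∎

### A.2 Proof of Lemma 4.2

Since $\mathbf 1\in\mathcal S_k$, standardizing the entries to mean zero and variance one does not change $\mathcal S_k$. We may assume $u\ne0$. We apply the estimator used in [3], following [9], to $u$:

$$y=\frac1k\sum_{i=1}^k\langle d_i,u\rangle d_i,\qquad\mathbb Ey=u.$$

We need two standard facts [14, §§2.6–2.8].

- A linear combination, with a unit coefficient vector, of independent centered variables of subgaussian norm at most $K$ has subgaussian norm $O(K)$.
- (Bernstein.) Let $X$ be a product of two possibly dependent variables of subgaussian norm $O(K)$. For $0<t\le1$, the average of $k$ independent copies of $X$ differs from $\mathbb EX$ by more than $t$ with probability at most $2e^{-ckt^2}$, where $c=c(K)>0$.

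Each entry of $y/\|u\|$ is such an average. Therefore

$$\mathbb P\{\|y-u\|_\infty>t\|u\|\}\le2ne^{-ckt^2}\qquad(0<t\le1).$$

Let $r=\sqrt{\log(20n)/(ck)}$. If $r\le1$, then (7) applies to $d=a\mathbf 1+y$ with probability at least $0.9$. If $r>1$, it applies to $d=a\mathbf 1$. The lemma follows from $\log(20n)\le6\log n$. ∎

### A.3 Proof of Proposition 4.1

Fix $G_1,G_2$. Take $k=n-2$, with $n$ so large that both denominators in Theorem 4.1 exceed $1/2$ when $\kappa^\star=1$. This $k$ lies in the range allowed by [3, Theorem 3.2]. Let $M=\operatorname{diagm}(b,1,\dots,1)$, so that $\kappa^\star=1$. The claimed bound would give $\mathbb P\{\kappa_k^\star\le2\}\ge0.8$ for every $b>0$.

Suppose a positive $d\in\mathcal S_k$ gives condition number at most $2$, and scale it so that $d(1)=1$. Then $0<d(j)\le2/b$ for $j\ge2$. So $e_1$ lies within $\ell_\infty$-distance $2/b$ of $\mathcal S_k$. As $b\to\infty$, the probability of this last event tends to $\mathbb P\{e_1\in\mathcal S_k\}$. That probability is zero, because $e_1,\mathbf 1,d_1,\dots,d_{n-2}$ are almost surely linearly independent. ∎
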